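# A Short Proof of the NP Bound for Conjunctive Queries over $\mathcal{EL}$ Knowledge Bases with Transitive and Reflexive Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stefanoni and Motik showed that conjunctive queries (CQs) over normalised $\mathcal{ELHO}^s$ knowledge bases can be answered in NP, by evaluating the query over a datalog program and filtering the candidate answers. Their proof rests on a detailed analysis of a chase that merges and prunes terms. We give a short, self-contained proof that avoids this analysis. The nonempty subsets of any model of the knowledge base form a model of the datalog program, so unravelling the program's least model gives a universal model. Erasing cycles then shortens every query match in that model to polynomial size. The resulting filter has two steps, and it keeps all three complexity guarantees of the original one.

## 1 Introduction

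The $\mathcal{EL}$ family of description logics (DLs) (Baader, Brandt, and Lutz 2005) is the basis of the EL profile of OWL 2. Its standard reasoning tasks are tractable, but the cost of answering conjunctive queries (CQs) over a knowledge base (KB) depends on the role axioms allowed. With regular complex role inclusions, the problem is PSPACE-complete in combined complexity (Krötzsch, Rudolph, and Hitzler 2007; Stefanoni et al. 2014). With role hierarchies alone it is NP-complete, and it can be solved by evaluating the query in a finite model and discarding spurious matches (Lutz, Toman, and Wolter 2009), even in the presence of nominals (Stefanoni, Motik, and Horrocks 2013).

Stefanoni and Motik (2015) extended the NP bound to $\mathcal{ELHO}^s$, which also has transitive, reflexive, and locally reflexive roles; see also Stefanoni (2015). They construct a Skolem chase with merging and pruning, and they establish eleven properties linking it to the least model of a datalog program. These properties and a further lemma on the shape of the chase take three inductions over chase sequences. They then verify an eighteen-step filter that guesses a variable renaming, a skeleton, and role labels.

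In Section 3 we obtain their result from two observations.

* **Subsets of a model satisfy the datalog program.** This is checked one rule at a time, without induction. It implies that the unravelling of the program's least model is universal, so the existential rules are never chased.
* **Role chains can be thinned out.** If a chain of roles implies a role $R$, then so does each of its nonempty subsequences. We can therefore erase cycles between the elements of a match, without tracking which atoms of the query depend on them.

Our filter guesses a short path for each query term and checks the binary atoms. Like the original filter, it runs in nondeterministic polynomial time, and it can be made deterministic and polynomial in the same two cases: when the TBox and the query are fixed, and when all binary atoms are *good* or *aux-simple*. It replaces their procedure, whose implementation-oriented optimisations we do not analyse. Their separate results on the hardness of filtering and on acyclic queries are not treated here.

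Several ingredients come from earlier work. The datalog translation is due to Krötzsch, Rudolph, and Hitzler (2008), and Lutz, Toman, and Wolter (2009) use unravelling to prove a filter correct. Structures on nonempty subsets are familiar from constraint satisfaction (Feder and Vardi 1998); ours is a semantic counterpart of reading auxiliary constants as concepts (Krötzsch 2010). Shortening paths to obtain an NP certificate goes back to Johnson and Klug (1984), and is related to the polynomial witness property of Gottlob and Schwentick (2011). Our Lemma 7 corresponds to Stefanoni and Motik's lemma on the shape of the chase, and we cut paths at the points that their skeletons record. The upper bounds below rely on none of these results: they use only the textbook Fact 1 about datalog.

Complete proofs are given in Appendices A–E.

## 2 Preliminaries

**Rules and Conjunctive Queries.** We work in first-order logic with equality $\approx$, and we treat $\top$ and $\bot$ as ordinary unary predicates. A *homomorphism* between structures preserves atoms and their common constants.

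A CQ is a formula $q=\exists\vec y.\,\psi(\vec x,\vec y)$, where $\psi$ is a conjunction of atoms $A(t)$ and $R(s,t)$ whose terms are variables or constants. The variables $\vec x$ are the *answer variables*. A *match* of $q$ in a structure $M$ is a map from the terms of $q$ to $M$ that sends each constant $a$ to $a^M$ and makes all atoms of $\psi$ true. If $\pi$ assigns constants to $\vec x$, a match *agrees with* $\pi$ if it sends each $x\in\vec x$ to $\pi(x)^M$. Thus $M\models\pi(q)$ iff such a match exists.

**Fact 1** (see Abiteboul, Hull, and Vianu 1995). *Let $\mathsf D$ be a finite set of ground atoms and datalog rules, with equality allowed in rule heads, predicates of arity at most two, and at most three variables per rule. Forward chaining, identifying constants whenever their equality is derived, produces a model of $\mathsf D$ in polynomial time. The elements of this* least model *are classes of constants, and it has a homomorphism into every model of $\mathsf D$.*

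Indeed, there are polynomially many ground rule instances, and every derived atom or equality holds in all models.

**The DL $\mathcal{ELHO}^s$.** We use the syntax and semantics of Stefanoni and Motik (2015) and, like them, take KBs to be normalised. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a finite set $\mathcal T$ of axioms from Table 1 (the TBox) and a finite set $\mathcal A$ of ground concept and role atoms (the ABox). In the table, $R$ and $S$ are roles, $a$ is an individual, $A,A_1,A_2,B$ are atomic concepts or $\top$, and $B$ may also be $\bot$.

| Type | Axiom | Rules |
|---|---|---|
| 1 | $A\sqsubseteq B$ | $A(x)\to B(x)$ |
| 2 | $A\sqsubseteq\{a\}$ | $A(x)\to x\approx a$ |
| 3 | $A_1\sqcap A_2\sqsubseteq A$ | $A_1(x)\wedge A_2(x)\to A(x)$ |
| 4 | $\exists R.A_1\sqsubseteq A$ | $R(x,y)\wedge A_1(y)\to A(x)$ |
| 5 | $S\sqsubseteq R$ | $S(x,y)\to R(x,y)$ and $\mathsf{Self}_S(x)\to\mathsf{Self}_R(x)$ |
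| 6 | $\mathsf{range}(R,A)$ | $R(x,y)\to A(y)$ |
| 7 | $A_1\sqsubseteq\exists R.A$ | $A_1(x)\to\exists z.\,R(x,z)\wedge A(z)$ |
| 8 | $\mathsf{trans}(R)$ | $R(x,y)\wedge R(y,z)\to R(x,z)$ |
| 9 | $\mathsf{refl}(R)$ | $\top(x)\to R(x,x)\wedge\mathsf{Self}_R(x)$ |
| 10 | $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(x)\to R(x,x)\wedge\mathsf{Self}_R(x)$ |
| 11 | $\exists R.\mathsf{Self}\sqsubseteq A$ | $\mathsf{Self}_R(x)\to A(x)$ |

*Table 1: Axioms and their rules.*

Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions of $\mathcal T$, taken over all roles of $\mathcal K$. A role $P$ is *transitive* if $\mathsf{trans}(P)\in\mathcal T$. A role $R$ is *simple* if no $P\sqsubseteq^*R$ is transitive. The roles in axioms of types 10 and 11 must be simple.

The unary predicates $\mathsf{Self}_R$ and $\mathsf{ind}$ are fresh. The rule base $\Xi_{\mathcal K}$ consists of $\mathcal A$, the rules for $\mathcal T$, and, for all individuals $a$, atomic concepts $A$, and roles $R$ of $\mathcal K$,

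$$\mathsf{ind}(a),\qquad A(x)\to\top(x),\qquad R(x,y)\to\top(x)\wedge\top(y),\qquad \mathsf{ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x).$$

The KB is *unsatisfiable* if $\Xi_{\mathcal K}\models\exists y.\bot(y)$. We write $\mathcal K\models\pi(q)$ if $\mathcal K$ is unsatisfiable or $\Xi_{\mathcal K}\models\pi(q)$.

We assume that $\mathcal K$ contains an individual and that $q$ and $\pi$ use only symbols of $\Xi_{\mathcal K}$. The excluded cases are trivial: without individuals all predicates can be empty, and a foreign symbol can be interpreted as an empty predicate or an isolated element.

## 3 Answering CQs over $\mathcal{ELHO}^s$ KBs

Fix a KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ and a CQ $q$ with $n$ variables. We first relate the least model of a datalog program to arbitrary models of $\Xi_{\mathcal K}$. We then unravel it and look for short matches in the result.

### Datalog Translation

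**Definition 2.** The program $\mathsf D_{\mathcal K}$ is obtained from $\Xi_{\mathcal K}$ by replacing each rule of type 7 with
$$A_1(x)\to R(x,o_{R,A})\wedge A(o_{R,A}),$$
where $o_{R,A}$ is a fresh constant. Let $J$ be its least model. An element of $J$ is *named* if it is $a^J$ for an individual $a$ of $\mathcal K$, and *auxiliary* otherwise. Let $k$ be the number of auxiliary elements; thus $k\le|\mathcal T|$.

This is the program of Stefanoni and Motik without their "direct" predicates, which do not affect the other predicates.

**Example 1.** Let $\mathcal T=\{A\sqsubseteq\exists S.A,\ S\sqsubseteq T,\ \mathsf{trans}(T)\}$ and $\mathcal A=\{A(a),T(b,a)\}$. Then $J$ has one auxiliary element $o$, and its binary atoms are $S(a,o)$, $S(o,o)$, $T(a,o)$, $T(o,o)$, $T(b,a)$, and $T(b,o)$. The element $o$ stands for an infinite $S$-chain below $a$. The query $\exists y.T(y,y)$ holds in $J$ but is not entailed.

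The next proposition says in what sense an element of $J$ stands for a set.

**Proposition 3.** *For each model $M$ of $\Xi_{\mathcal K}$, there is a map $h$ from the elements of $J$ to nonempty subsets of $M$ such that*

1. *$h(a^J)=\{a^M\}$ for each individual $a$ of $\mathcal K$;*
2. *if $J\models A(u)$ for a unary predicate $A$, then $h(u)\subseteq A^M$; and*
3. *if $J\models R(u,v)$, then each element of $h(u)$ has an $R$-successor in $h(v)$.*

*Moreover, $\mathcal K$ is unsatisfiable iff $J\models\exists y.\bot(y)$.*

### The CQ Answering Algorithm

A nonempty word $S_1\cdots S_m$ of roles *implies* a role $R$ if there is a role $P$ such that $S_i\sqsubseteq^*P\sqsubseteq^*R$ for all $i$, and either $m=1$ or $P$ is transitive. Two properties are immediate.

* **(W1)** If $S_1\cdots S_m$ implies $R$, then $S_1(d_0,d_1),\dots,S_m(d_{m-1},d_m)$ yield $R(d_0,d_m)$ in every structure satisfying the rules of types 5 and 8.
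* **(W2)** If a word implies $R$, then so does each of its nonempty subsequences.

**Definition 4.** A *path* of length $m\ge0$ is a sequence $w=u_0R_1u_1\cdots R_mu_m$ in which $u_0$ is named, $u_1,\dots,u_m$ are auxiliary, and $J\models R_i(u_{i-1},u_i)$ for each $i$. Let $\delta(w)=u_m$. Paths of length 0 are *roots*. The following *edges* labelled $R$ leave a path $w$:

* a *tree edge* to $wRv$, if $J\models R(\delta(w),v)$ and $v$ is auxiliary;
* a *root edge* to $v$, if $J\models R(\delta(w),v)$ and $v$ is named;
* a *self-edge* to $w$, if the body of a rule of type 9 or 10 for $R$ holds at $\delta(w)$ in $J$.

A *walk* is a nonempty sequence of consecutive edges, and its *word* is the sequence of their labels. The *unravelling* $U$ is the structure on the set of paths in which

* $a^U=a^J$ for each individual $a$ of $\mathcal K$;
* $U\models A(w)$ iff $J\models A(\delta(w))$, for each unary predicate $A$; and
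* $U\models R(w,w')$ iff the word of some walk from $w$ to $w'$ implies $R$.

**Proposition 5.** *The map $\delta$ is a homomorphism from $U$ to $J$. Moreover, $U$ is a model of $\Xi_{\mathcal K}$ and has a homomorphism into every model of $\Xi_{\mathcal K}$.*

So we need to recognise the matches in $J$ that come from matches in $U$.

**Definition 6.** A *candidate answer* is a match $\tau$ of $q$ in $J$. A *lift* of $\tau$ is a match $\lambda$ of $q$ in $U$ with $\delta\circ\lambda=\tau$.

The only path ending in a named element $u$ is the root $u$. Hence any map $\lambda$ from terms to paths with $\delta\circ\lambda=\tau$ interprets individuals correctly. It also satisfies the unary atoms of $q$, so it is a lift iff it satisfies the binary atoms.

**Example 2.** For the KB of Example 1, let $q=\exists y,z.\,T(b,y)\wedge T(a,y)\wedge S(y,z)$ and $\tau(y)=\tau(z)=o$. One lift sends $y$ to $a(So)^{100}$ and $z$ to $a(So)^{101}$. Erasing the repetitions of $o$ between $a$ and the image of $y$ gives the lift $y\mapsto aSo$, $z\mapsto aSoSo$. The word witnessing $T(b,y)$ shrinks from $TS^{100}$ to $TS$.

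The next two lemmas show that this always works.

**Lemma 7.** *If $U\models R(w,w')$, then this is witnessed by a walk in which every edge after the first is a tree edge.*

**Lemma 8.** *If a candidate answer has a lift, then it has a lift whose paths all have length at most $nk$.*

> **Algorithm 1:** $\mathsf{filter}(q,J,\tau)$
>
> 1. For each term $t$ of $q$, **guess** a path $\lambda(t)$ of length at most $nk$ that ends in $\tau(t)$.
> 2. **Accept** iff $U\models R(\lambda(s),\lambda(t))$ for each binary atom $R(s,t)$ of $q$.

We say that $\mathsf{filter}$ *accepts* $\tau$ if some computation accepts. By Lemma 8, this happens exactly when $\tau$ has a lift.

**Theorem 9.** *Let $\mathcal K$ be a normalised $\mathcal{ELHO}^s$ KB, let $q$ be a CQ, and let $\pi$ assign individuals to the answer variables of $q$, as in Section 2. Then $\mathcal K\models\pi(q)$ iff $\mathcal K$ is unsatisfiable or $\mathsf{filter}$ accepts a candidate answer that agrees with $\pi$.*

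To state the complexity of the filter, we need two notions of Stefanoni and Motik (2015).

**Definition 10.** Let $\tau$ be a candidate answer. An atom $R(s,t)$ of $q$ is *good* if $\tau(t)$ is named, or if $s=t$ and $J\models\mathsf{Self}_R(\tau(s))$. It is *aux-simple* if $s\ne t$, the role $R$ is simple, $\tau(t)$ is auxiliary, and either $\tau(s)\neq\tau(t)$ or $J\not\models\mathsf{Self}_R(\tau(s))$.

**Theorem 11.** *Whether $\mathsf{filter}$ accepts a candidate answer $\tau$ can be decided*

1. *in nondeterministic polynomial time;*
2. *in polynomial time, if each binary atom of $q$ is good or aux-simple; and*
3. *in time polynomial in the size of $\mathcal A$, if $\mathcal T$ and $q$ are fixed.*

To decide $\mathcal K\models\pi(q)$, we compute $J$, test satisfiability using Proposition 3, guess a candidate answer that agrees with $\pi$, and run the filter. If $\mathcal T$ and $q$ are fixed, we can enumerate the at most $|J|^n$ candidate answers instead. With an empty TBox the problem is CQ evaluation over a database, which is NP-hard already for one binary relation (Chandra and Merlin 1977). This gives the following result.

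**Corollary 12.** *For normalised $\mathcal{ELHO}^s$ KBs, deciding $\mathcal K\models\pi(q)$ is NP-complete in combined complexity and in PTIME in data complexity.*

## 4 Outlook

Property (W2) shows where the argument stops. Given a complex role inclusion $S\circ T\sqsubseteq R$, the chain $ST$ entails $R$ while $S$ alone need not, so erasing cycles can destroy a match. We have not implemented Algorithm 1. It would be interesting to see whether a goal-directed search for short lifts can compete with the optimised filter of Stefanoni and Motik.

## A Proof of Proposition 3

Let $M$ be a model of $\Xi_{\mathcal K}$, and let $\mathrm{ran}(R)$ be the set of its elements that have an $R$-predecessor. Define a structure $M^+$ on the nonempty subsets of $M$ as follows.

* $A(X)$ holds iff $X\subseteq A^M$, for each unary predicate $A\neq\mathsf{ind}$.
* $\mathsf{ind}(X)$ holds iff $X\subseteq\mathsf{ind}^M$ and $X$ is a singleton.
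* $R(X,Y)$ holds iff each element of $X$ has an $R$-successor in $Y$, and $Y\subseteq\mathrm{ran}(R)$.
* An individual $a$ of $\mathcal K$ denotes $\{a^M\}$.
* The constant $o_{R,A}$ denotes $A^M\cap\mathrm{ran}(R)$ if this set is nonempty, and the whole domain of $M$ otherwise.

We claim that $M^+\models\mathsf D_{\mathcal K}$. The ground atoms clearly hold. We check the rules by shape, splitting conjunctive heads where convenient. In each case we assume the body in $M^+$ and use the corresponding rule of $\Xi_{\mathcal K}$ in $M$. No rule has $\mathsf{ind}$ in its head.

* *Rules with only unary atoms over $x$.* Apply the rule to each element of $X$.
* *$R(x,y)\wedge A_1(y)\to A(x)$, and $R(x,y)\to\top(x)$.* Apply the rule to each element of $X$ and an $R$-successor of it in $Y$.
* *$R(x,y)\to A(y)$.* We have $Y\subseteq\mathrm{ran}(R)\subseteq A^M$.
* *$\mathsf{ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x)$.* Here $X=\{d\}$ with $\mathsf{ind}(d)$ and $R(d,d)$, so $\mathsf{Self}_R(d)$ holds.
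* *$S(x,y)\to R(x,y)$.* Each $S$-successor is an $R$-successor, and $\mathrm{ran}(S)\subseteq\mathrm{ran}(R)$.
* *$R(x,y)\wedge R(y,z)\to R(x,z)$.* Each element of $X$ reaches $Z$ in two $R$-steps, hence in one. Also, $R(Y,Z)$ gives $Z\subseteq\mathrm{ran}(R)$.
* *$A(x)\to R(x,x)$.* Each element of $X$ is its own $R$-successor and $R$-predecessor.
* *$A(x)\to x\approx a$.* The set $X$ is a nonempty subset of $\{a^M\}$, so it equals $\{a^M\}$.
* *$A_1(x)\to R(x,o_{R,A})\wedge A(o_{R,A})$.* Each element of $X$ has an $R$-successor in $A^M\cap\mathrm{ran}(R)$. Since $X\neq\emptyset$, this set is nonempty, so $o_{R,A}$ denotes it and both head atoms hold.

By Fact 1 there is a homomorphism $h\colon J\to M^+$. Properties 1–3 follow from the definition of $M^+$.

Finally, if $J\models\bot(u)$, then $\emptyset\ne h(u)\subseteq\bot^M$ for every model $M$, so $\mathcal K$ is unsatisfiable. The converse holds because $J$ is itself a model of $\Xi_{\mathcal K}$. ∎

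## B Proof of Proposition 5

**The map $\delta$ is a homomorphism.** It preserves individuals and unary atoms by definition. If an edge labelled $R$ leads from $w$ to $w'$, then $J\models R(\delta(w),\delta(w'))$; for a self-edge, this is because $J$ satisfies the rules of types 9 and 10. By (W1), $\delta$ preserves all binary atoms.

**The structure $U$ is a model.** Unary ground atoms hold by definition, and binary ones are witnessed by root edges. If the body of a rule not of type 7 holds in $U$, then its image under $\delta$ holds in $J$, and hence so does the image of the head. Since $U$ inherits its unary atoms from $J$, all unary head atoms of the rule hold in $U$. The following cases remain.

* *Type 2.* If $U\models A(w)$, then $\delta(w)=a^J$, and so $w$ is the root $a^U$.
* *Type 5.* If $S\sqsubseteq R\in\mathcal T$, then every word that implies $S$ implies $R$.
* *Type 7.* If $U\models A_1(w)$, then $J\models R(\delta(w),v)\wedge A(v)$ for $v=o_{R,A}^J$. A tree or root edge labelled $R$ leads from $w$ to a path ending in $v$, and that path satisfies $A$.
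* *Type 8.* Each letter $S$ of a word that implies $R$ satisfies $S\sqsubseteq^*R$. For transitive $R$, the concatenation of two such words therefore implies $R$, with $P=R$.
* *Types 9 and 10.* The atom $R(w,w)$ is witnessed by a self-edge.

**The structure $U$ maps into every model.** Let $M\models\Xi_{\mathcal K}$, and take $h$ from Proposition 3. We choose $g(w)\in h(\delta(w))$ by recursion on the length of $w$. For a root $u$, let $g(u)$ be the only element of $h(u)$. For a path $wRv$, let $g(wRv)$ be an $R$-successor of $g(w)$ in $h(v)$, which exists by property 3.

By properties 1 and 2, $g$ preserves individuals and unary atoms. It also sends each edge labelled $R$ to an $R$-atom of $M$:

* For a tree edge, this holds by construction.
* For a root edge from $w$ to $v$, property 3 gives $g(w)$ an $R$-successor in $h(v)=\{g(v)\}$.
* For a self-edge at $w$, the unary body of the relevant rule holds at $g(w)$, and $M$ satisfies that rule.

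By (W1), $g$ is a homomorphism. ∎

## C Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Take a shortest walk from $w$ to $w'$ whose word implies $R$, and let $P$ be a role witnessing the implication. Suppose that its $i$-th edge is not a tree edge, for some $i\ge2$. Then $P$ is transitive. If the edge is a self-edge, we can delete it by (W2). If it is a root edge with target $v$, then the first $i$ edges show $U\models P(w,v)$. Hence $J\models P(\delta(w),v)$ by Proposition 5, and we can replace these $i$ edges by one root edge labelled $P$. Either way we obtain a shorter walk whose word implies $R$, a contradiction. ∎

**Proof of Lemma 8.** Let $\lambda$ be a lift of $\tau$. Let $W$ consist of all roots and all paths $\lambda(t)$; at most $n$ members of $W$ are not roots. By recursion on length, we assign to each $w\in W$ a path $\widehat w$ with $\delta(\widehat w)=\delta(w)$.

For a root, let $\widehat w=w$. Otherwise, write
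$$w=p\,R_1u_1\cdots R_mu_m,$$
where $p$ is the longest proper prefix of $w$ in $W$. As long as the block $R_1u_1\cdots R_mu_m$ has positions $1\le i<j$ with $u_i=u_j$, delete $R_{i+1}u_{i+1}\cdots R_ju_j$ from it. The remaining block $\beta$ has between 1 and $k$ steps, still ends in $\delta(w)$, and can still be appended to any path ending in $\delta(p)$. Let $\widehat w=\widehat p\,\beta$.

Each $\widehat w$ consists of a root and at most $n$ blocks, so its length is at most $nk$. Concatenating blocks also gives the following property.

> $(\ast)$ If $p,w\in W$ and $p$ is a proper prefix of $w$, then $\widehat p$ is a proper prefix of $\widehat w$. The word of the tree edges from $\widehat p$ to $\widehat w$ is a nonempty subsequence of the word of the tree edges from $p$ to $w$.

Now let $w,w'\in W$ with $U\models R(w,w')$, and take a walk as in Lemma 7. We construct a walk from $\widehat w$ to $\widehat{w'}$.

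* If the first edge is a tree edge, then all edges are, and $(\ast)$ supplies the walk.
* Otherwise, the first edge leads to a root or to $w$ itself, so its target $p$ is in $W$. The existence of such an edge depends only on $\delta(w)=\delta(\widehat w)$, so an edge with the same label leads from $\widehat w$ to $\widehat p$. If $p\neq w'$, continue from $\widehat p$ to $\widehat{w'}$ using $(\ast)$.

In both cases the new word is a nonempty subsequence of the old one, so $U\models R(\widehat w,\widehat{w'})$ by (W2). Hence $t\mapsto\widehat{\lambda(t)}$ is the required lift. ∎

## D Proof of Theorem 9

If $\mathcal K$ is unsatisfiable, both sides hold. So assume that it is satisfiable.

**Soundness.** Suppose that $\mathsf{filter}$ accepts a candidate answer $\tau$ that agrees with $\pi$. Then $\tau$ has a lift $\lambda$. For each answer variable $x$, the element $\tau(x)=\pi(x)^J$ is named, so $\lambda(x)=\pi(x)^U$. Thus $U\models\pi(q)$. Since $U$ maps homomorphically into every model of $\Xi_{\mathcal K}$, we have $\Xi_{\mathcal K}\models\pi(q)$.

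**Completeness.** Suppose that $\Xi_{\mathcal K}\models\pi(q)$. Since $U$ is a model, $q$ has a match $\lambda$ in $U$ that agrees with $\pi$. Then $\tau=\delta\circ\lambda$ is a candidate answer that agrees with $\pi$, and $\lambda$ is a lift of it. By Lemma 8, $\mathsf{filter}$ accepts $\tau$. ∎

## E Proof of Theorem 11

By Fact 1, $J$ can be computed in polynomial time.

**Claim 1.** The guess in step 1 has polynomial size. To test $U\models R(w,w')$ in step 2, it suffices to examine the walks of Lemma 7. Such a walk is determined by its first edge, whose target is a prefix of $w'$. So we try every prefix of $w'$, every label for the first edge, and every witnessing role $P$, which takes polynomial time.

**Claim 2.** We decide whether $\tau$ has a lift. Consider any map $\lambda$ from terms to paths with $\delta\circ\lambda=\tau$.

*Every good atom $R(s,t)$ holds under $\lambda$.* If $\tau(t)$ is named, a root edge witnesses the atom. Otherwise $s=t$, and $J\models\mathsf{Self}_R(u)$ for the auxiliary element $u=\tau(t)$. In $J$, the predicate $\mathsf{ind}$ holds only for named elements. So $\mathsf{Self}_R(u)$ was derived by a rule of type 9 or 10 for some $S\sqsubseteq^*R$, followed by rules of type 5. Hence $\lambda(t)$ has a self-edge labelled $S$.

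*An aux-simple atom $R(s,t)$ holds under $\lambda$ iff*
$$\lambda(t)=\lambda(s)\,S\,\tau(t)\quad\text{for some }S\sqsubseteq^*R.\tag{1}$$
Indeed, as $R$ is simple, a witnessing walk is a single edge with a label $S\sqsubseteq^*R$. It is not a root edge, because $\tau(t)$ is auxiliary. It is not a self-edge, because that would give $\tau(s)=\tau(t)$ and $J\models\mathsf{Self}_S(\tau(s))$, and hence $J\models\mathsf{Self}_R(\tau(s))$.

It remains to solve the constraints (1), for which we use the known fork and acyclicity tests (Lutz, Toman, and Wolter 2009; Stefanoni, Motik, and Horrocks 2013). Let $\sim$ be the least equivalence relation on the terms of $q$ such that $t\sim t'$ implies $s\sim s'$ for all aux-simple atoms $R(s,t)$ and $R'(s',t')$. Form a graph on its classes with an arc $[s]\to[t]$ whenever some $R(s,t)$ is aux-simple. Each class has at most one predecessor. We claim that a lift exists iff

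* (a) $\tau$ is constant on each class, and the graph has no directed cycle or loop;
* (b) for each arc $[s]\to[t]$, some role $S$ satisfies $J\models S(\tau(s),\tau(t))$ and $S\sqsubseteq^*R$ for all aux-simple atoms $R(s',t')$ with $t'\sim t$; and
* (c) for each class $[t]$ without a predecessor, some path ends in $\tau(t)$.

Suppose that $\lambda$ is a lift. In (1), the path $\lambda(t)$ determines $\lambda(s)$, so $\lambda$ is constant on classes. Its paths also grow strictly along arcs. This gives (a). The last role of $\lambda(t)$ witnesses (b), and $\lambda(t)$ itself witnesses (c).

Conversely, assume (a)–(c). Give each class without a predecessor a path from (c), and extend these paths along the arcs using the roles from (b). The resulting map satisfies all constraints (1), so it is a lift.

The relation $\sim$ can be computed, and conditions (a)–(c) checked, in polynomial time; condition (c) is graph reachability in $J$.

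**Claim 3.** An atom $R(u,v)$ of $J$ with $v$ auxiliary does not come from $\mathcal A$, so it was derived by a rule, and $R$ occurs in $\mathcal T$. If $\mathcal T$ has $r$ roles, then at most $rk$ tree edges leave each path. If $\mathcal K$ has $N$ individuals, there are thus at most $N(rk+1)^{nk}$ paths of length at most $nk$. For fixed $\mathcal T$ and $q$ this number is $O(N)$, so step 1 has $O(N^n)$ possible outcomes. We enumerate them and check each one as in Claim 1. ∎
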